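# Adding a star to a random graph, exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the edge densities are bounded away from 0 and 1. We prove that for $k\le c\sqrt n$ the random graphs $G(n,m)$ and $G(n,m+k)$ can be coupled so that, with probability exactly one, the second is the first plus a star. For $k>C\sqrt n$ this is impossible, even if one vertex may be rewired arbitrarily. In the same density range we obtain a local LYM inequality for stars and the order of the $\infty$-Wasserstein distance between the two models in the vertex distance. We also determine, up to constants, how much a node-private algorithm can reveal about $m$.

## 1 Exact couplings on graphs

Identify a graph on $[n]$ with its edge set, and put $N=\binom n2$. The vertex distance $\delta_V(G,G')$ is the least number of vertices meeting every edge of $G\triangle G'$. Let $\mathbb P_m$ be the uniform law on graphs with $m$ edges.

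A *star coupling* of $\mathbb P_m$ and $\mathbb P_{m+k}$ is a coupling under which, with probability one, $G\subset G'$ and the $k$ new edges share an endpoint. Write $W_1$ and $W_\infty$ for the minima, over all couplings of these two laws, of the mean and of the maximum of $\delta_V(G,G')$. An algorithm $\mathcal A$ is $\varepsilon$-node-private if $D_\infty(\mathcal A(G),\mathcal A(G'))\le\varepsilon\delta_V(G,G')$ for all $G,G'$, where $D_\infty(\nu,\nu')=\|\log(d\nu/d\nu')\|_\infty$.

Two simple facts explain what an exact coupling is good for.

**Proposition 1.1.** *For a family $\mathcal F$ of $m$-edge graphs, let $\nabla\mathcal F$ consist of the graphs obtained by adding a star of $k$ new edges to a member of $\mathcal F$. A star coupling exists if and only if*
$$\mathbb P_{m+k}(\nabla\mathcal F)\ge \mathbb P_m(\mathcal F)\quad\text{for every }\mathcal F.\tag{1.1}$$
*If $2m+k=N$, this is equivalent to the existence of a bijection between the two levels that adds a star to every graph.*

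*Proof.* Apply the max-flow min-cut theorem and Hall's theorem. □

**Proposition 1.2.** *With the supremum over all $\varepsilon>0$ and all $\varepsilon$-node-private $\mathcal A$,*
$$W_1\le\sup\ \varepsilon^{-1}D_\infty\big(\mathcal A(\mathbb P_m),\mathcal A(\mathbb P_{m+k})\big)\le W_\infty .$$

*Proof.* For the upper bound, average the privacy inequality over an optimal coupling. For the lower bound, Kantorovich duality gives a 1-Lipschitz $f$ whose two means differ by $W_1$. Output 1 with probability $\frac12e^{\varepsilon(f(G)-\max f)}$ and 0 otherwise. This is $\varepsilon$-node-private. Now let $\varepsilon\to0$. □

### 1.1 The question

The notes [1] try to turn $G(n,m+k)$ into $G(n,m)$ by deleting edges at one vertex, up to a total variation error tending to zero. We ask when the error can be *equal* to zero. A coupling that fails with probability $\beta$ says nothing about events rarer than $\beta$, whereas $D_\infty$ and (1.1) concern all events.

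**Theorem 1.3.** *For every $\eta\in(0,\frac12)$ there are $c,C>0$ such that the following holds whenever $\eta N\le m<m+k\le(1-\eta)N$.*

1. *If $k\le c\sqrt n$, then $\mathbb P_m$ and $\mathbb P_{m+k}$ have a star coupling.*
2. *For every such $k$,*
$$c\min\{n,\lceil k/\sqrt n\,\rceil\}\le W_1\le W_\infty\le C\min\{n,\lceil k/\sqrt n\,\rceil\}.$$
*In particular, for $k>C\sqrt n$ no coupling has $\delta_V(G,G')\le1$ with probability one.*

In this density range, (1.1) therefore holds for $k\le c\sqrt n$ and fails for $k>C\sqrt n$. The supremum in Proposition 1.2 has order $\min\{n,\lceil k/\sqrt n\,\rceil\}$. We do not determine the best constants, and we do not treat densities tending to 0 or 1.

### 1.2 Earlier work

Without the requirement that the new edges form a star, (1.1) is Sperner's local LYM inequality. This settles $k=1$, and we know of no earlier star version for growing $k$.

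The closest result is due to Borgs, Chayes, Smith and Zadik [2, Proposition 4.4]. For $k=o(\sqrt n)$ they couple the two models so that one rewiring suffices with probability tending to one. Theorem 1.3 removes the failure event and reaches the largest order of $k$ at which this can be done. The notes [1] propose an approximate coupling for $k$ of order $\sqrt{n\log n}$, based on a lemma left unproved there. We do not use it.

Couplings of the binomial models $G(n,p)$ give privacy lower bounds in [3], and detection of a planted star in $G(n,m)$ is studied in [4]. The use of $W_\infty$ to protect a parameter of a distribution goes back to the Wasserstein mechanism [5].

Our proof borrows the induction of Feder and Mihail [6]. Proposition 2.4 is a version, stable under perturbation, of a special case of the product theorem of Harper [7] and Hsieh and Kleitman [8]. The lower bound uses homogeneous graphs, as in [1, 2].

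## 2 The 1-distance case

In this section we prove part 1 of Theorem 1.3. All constants depend only on $\eta$. Put
$$\mathbb P=\mathbb P_m,\qquad \mathbb P'=\mathbb P_{m+k},\qquad p=m/N,\qquad\theta=k/\sqrt n,\qquad\lambda=k/n^2 .$$
We assume $k\ge2$ and $\theta$ sufficiently small, so that $n$ is large. Note that $nk\lambda=\theta^2$.

### 2.1 Rows and columns

Fix a tournament on $[n]$ with all in-degrees and out-degrees in $[n/3,2n/3]$, in which any two vertices have at least $n/5$ common out-neighbours and $n/5$ common in-neighbours. A random tournament has these properties with high probability.

*Row $i$* is the set of the $b_i$ edges of $K_n$ directed out of $i$. *Column $i$* is the set of edges directed into $i$. The rows partition $K_n$ into stars, and so do the columns. For a graph $G$, let $d_i$ be its number of edges in row $i$, and set
$$\rho(G)=(d_i\bmod k)_{i\le n},\qquad \tau_i(z)=\frac{k(z-pb_i)}n,\qquad Z(G)=1+\frac1n\sum_i|\tau_i(d_i)| .$$
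A superscript $*$ denotes the corresponding object for columns. Every statement about rows also holds for columns, by reversing the tournament.

The basic observation is this: *if $G\subset G'$, $|G'|=|G|+k$ and $\rho(G)=\rho(G')$, then $G'\setminus G$ lies in one row.* So ordinary stochastic domination, conditional on $\rho$, produces stars. The obstacle is that $\rho$ need not have the same law under $\mathbb P$ and $\mathbb P'$. We will split $\mathbb P$ into two perturbed halves, one with the correct law of $\rho$ and one with the correct law of $\rho^*$.

A *swap* replaces one element of a set by an element outside it. For a function $u$ on $m$-edge graphs, $\operatorname{Lip}(u)$ is its largest change under a swap. We write $\operatorname{Lip}_{\rm col}(u)$ for its largest change under a swap inside one column.

The vector $\rho$ ranges over $\{\rho\in\mathbb Z_k^n:\sum\rho_i\equiv m\}$, and every value occurs at both levels. For a function $\varphi$ on this set, let $\|\varphi\|$ be its largest change under a step $\rho\to\rho-e_i+e_j$. Any two values of $\rho$ are at most $nk$ steps apart, so
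$$\max\varphi-\min\varphi\le nk\|\varphi\| .\tag{2.1}$$

### 2.2 Two lemmas

Give the elements of a finite set $I$ weights $x_i>0$. Let $\mu_s$ be the law on $s$-subsets $S$ proportional to $x^S=\prod_{i\in S}x_i$. Let $e_s(J)$ be the elementary symmetric polynomial in the weights of $J\subseteq I$. Call $\gamma\ge0$ *admissible* if
$$e_s(J)^2\ge e^{\gamma}e_{s-1}(J)e_{s+1}(J)\qquad\text{for all }J\subseteq I,\ 1\le s<|J| .$$

**Lemma 2.1.**

(a) *If $\sum_i yx_i/(1+yx_i)^2\le V$ for all $y>0$, then $1/(1+8V)$ is admissible. For at most $n$ equal weights, $2/n$ is admissible.*

(b) *Let $\gamma$ be admissible and $0\le s<s+\ell\le|I|$. Let $f,g$ be functions on $s$-subsets and $(s+\ell)$-subsets that change by at most $\ell\gamma/2$ under a swap. Then $\nu\propto e^f\mu_s$ and $\nu'\propto e^g\mu_{s+\ell}$ can be coupled so that $S\subset S'$.*

*Proof.* (a) Let $S,T$ be independent samples of $\mu_s$ on $J$. Comparing coefficients and using $\binom{2l}l-\binom{2l}{l-1}=\binom{2l}l/(l+1)$ gives
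$$1-\frac{e_{s-1}e_{s+1}}{e_s^2}=\mathbb E\frac1{1+|S\setminus T|}\ge\frac1{1+\mathbb E|S\setminus T|}.$$
Let $S_0$ consist of $s$ heaviest elements of $J$. Rescale the weights to be at least 1 on $S_0$ and at most 1 off $S_0$. With $Y=|S\setminus S_0|$ we have $\mathbb E|S\setminus T|\le2\mathbb EY$, and
$$\Pr[Y=l]\propto e_l\big((x_i)_{i\in J\setminus S_0}\big)\,e_l\big((1/x_i)_{i\in S_0}\big).$$
Each of the two lists has sum at most $4V$. Since $(l+1)e_{l+1}\le e_1e_l$, we get $(l+1)^2\Pr[Y=l+1]\le16V^2\Pr[Y=l]$. Summing over $l$ gives $\mathbb EY\le4V$, which proves the first assertion.

For $b\le n$ equal weights,
$$\frac{e_s^2}{e_{s-1}e_{s+1}}=\Big(1+\frac1s\Big)\Big(1+\frac1{b-s}\Big)\ge1+\frac4n\ge e^{2/n}.$$

(b) We run the following induction on $|I|$ first for $f=g=0$, and then in general. The cases $s=0$ and $s+\ell=|I|$ are trivial. Otherwise take $i\in I$ and $J=I\setminus\{i\}$. Then
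$$\frac{\nu(i\in S)}{\nu(i\notin S)}=x_i\,\frac{e_{s-1}(J)}{e_s(J)}\cdot\frac{\mathbb Ee^{f(S_1\cup\{i\})}}{\mathbb Ee^{f(S_2)}},$$
where $S_1\sim\mu_{s-1}$ and $S_2\sim\mu_s$ on $J$. If $f=0$, the last factor is 1. In general, the unperturbed case lets us take $S_1\subset S_2$, so the last factor lies between $e^{-\ell\gamma/2}$ and $e^{\ell\gamma/2}$. The same formula holds for $\nu'$, with a ratio of symmetric polynomials that is larger by a factor at least $e^{\ell\gamma}$. Hence $\nu(i\in S)\le\nu'(i\in S)$ for every $i$.

Let $u$ be increasing. Since $|S|$ is constant under $\nu'$, some $i$ has $\operatorname{Cov}_{\nu'}(u,1_{i\in S})\ge0$. By induction, the conditional means of $u$ given $i\in S$ and given $i\notin S$ are each at least as large under $\nu'$ as under $\nu$. Together these facts give $\mathbb E_\nu u\le\mathbb E_{\nu'}u$. Strassen's theorem supplies the coupling. □

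Next let $D\sim\operatorname{Bin}(b,q)$, where $\eta n/25\le b\le n$ and $0<q<1$. Put $\pi_r=\Pr[D\equiv r\bmod k]$, and let $D_r$ be $D$ conditioned on this event. Write $\Delta\pi_r=\pi_r-\pi_{r-1}$, and $\preceq$ for stochastic order.

**Lemma 2.2.**

(a) *For $0\le r<k$, $(D_r-r)/k$ is a sum of independent Bernoulli variables. Their odds are $(q/(1-q))^kx_l$, with $x_l>0$ independent of $q$.*

(b) *$D_r\preceq D_{r-1}+1$ and $D-k\preceq D_r\preceq D+k$. Hence $|\mathbb ED_r-bq|\le k$ and $\operatorname{Var}D_r\le Cn$.*

(c) *If $q\in[\eta/2,1-\eta/2]$, then $\Delta^a(\pi_r-1/k)=O(\theta^2k^{-a-1})$ for $a=0,1,2$, and $\operatorname{Var}D_r\ge cn$.*

(d) *If $q=1/2$ and $b\ge\eta n/20$, then $D_r$ and $D_{r-1}$ can be coupled with $\mathbb E|D_r-D_{r-1}|\le C$.*

*Proof.* (a) A polynomial with nonnegative coefficients is real-rooted exactly when the Toeplitz matrix of its coefficients is totally nonnegative [9]. The Toeplitz matrix of $\sum_l\binom b{r+kl}y^l$ is a submatrix of that of $(1+y)^b$. So this polynomial has only negative real roots, and factoring it proves (a).

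(b) By log-concavity, $\Pr[D=z]/\Pr[D=z-a]$ is nonincreasing in $z$. Thus $D_{r+a}\preceq D_r+a$ for $0\le a\le k$. In particular $D_{r'}\preceq D_r+k$ for all $r,r'$. Average over $r'$, or over $r$.

(c) With $\zeta=e^{2\pi i/k}$,
$$\pi_r=\frac1k\sum_{-k/2<j\le k/2}\zeta^{-jr}(1-q+q\zeta^j)^b,\qquad|1-q+q\zeta^j|^b\le e^{-cj^2/\theta^2}.$$
Each difference in $r$ multiplies the $j$th term by $O(|j|/k)$, which gives the first assertion. It follows that the atoms of $D_r$ have mass $O(k/\sqrt n)$. They are $k$ apart, so $\operatorname{Var}D_r\ge cn$.

(d) Couple so that $D_r\le D_{r-1}+1$. Then $\mathbb E|D_r-D_{r-1}|\le2+\mathbb ED_{r-1}-\mathbb ED_r$. If $\pi'$ refers to $\operatorname{Bin}(b-1,\frac12)$, then
$$\mathbb ED_r=\frac b2-\frac b4\,\frac{\Delta\pi'_r}{\pi_r}.$$
By (c), consecutive values differ by $O(n\theta^2/k^2)=O(1)$. □

Part (a) has a consequence that we use repeatedly. Take a uniform subgraph of some of the rows, with prescribed residues and a prescribed number of edges. Its vector of row counts is the image of a measure $\mu_s$ as in Lemma 2.1, where each element of $I$ belongs to one row and contributes $k$ to its count. Raising the number of edges by $k$ raises $s$ by one.

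### 2.3 The residue vector

Let $L(\rho)=\mathbb P'(\rho)/\mathbb P(\rho)$. Unless indicated otherwise, expectations are under $\mathbb P$.

**Lemma 2.3.**

(a) *Every function $u$ satisfies $\|\mathbb E[u\mid\rho]\|\le C(\operatorname{Lip}_{\rm col}(u)+\theta\operatorname{Lip}(u))$.*

(b) *$\|L\|\le C\theta\lambda$ and $|L-1|\le C\theta^3$.*

*Proof.* We first record three estimates for the mass function $f$ of a sum of independent Bernoulli variables with variance $V\ge1$:
$$\max f\le \frac C{\sqrt V},\qquad f(s)^2-f(s-1)f(s+1)\le \frac C{V^2},\qquad f(s)\ge\frac c{\sqrt V}\ \text{ if the mean is }s\in\mathbb Z.\tag{2.2}$$
The first two follow by Fourier inversion from $|\hat f(t)|\le e^{-V(1-\cos t)}$. Indeed, the second expression is at most $\iint_{[-\pi,\pi]^2}|\hat f(t)\hat f(t')|(1-\cos(t-t'))\,dt\,dt'$. The third follows from Chebyshev's inequality, because an integer mean is a mode [10].

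Fix $\rho$ and $\tilde\rho=\rho-e_i+e_j$. Describe rows $i$ and $j$ by $\omega\in\mathbb Z^5$, as follows. The entries $\omega_1,\omega_2,\omega_3$ count the common out-neighbours joined in $G$ to $i$ only, to $j$ only, and to both. The entries $\omega_4,\omega_5$ count the remaining edges of $G$ in rows $i$ and $j$. We consider all possible $\omega$ for which $t=d_i+d_j$ is congruent to $\rho_i+\rho_j$. The other rows always have the residues prescribed by $\rho$.

*Concentration of $\omega$.* Fill the rows independently with Bernoulli$(q)$ edges, conditioning each row on its residue. Choose $q$ so that the expected total is $m$. By Lemma 2.2(b), $q=p+O(k/n)$. Conditioning the total to equal $m$ gives $\mathbb P(\cdot\mid\rho)$.

In units of $k$, the total has variance of order $n^2/k^2$, with or without rows $i,j$. By (2.2), conditioning on the total therefore increases the probability of any event about these two rows by at most a constant factor. Before this conditioning, their counts have Gaussian tails on the scale $\sqrt n$, by Lemma 2.2(b). Given the counts, the two rows are independent uniform subsets. Hypergeometric tail bounds now give
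$$\mathbb P\big(|\omega-\bar\omega|_1>s\mid\rho\big)\le Ce^{-cs^2/n},\tag{2.3}$$
where $\bar\omega$ is the mean for unconditioned Bernoulli$(q)$ rows. Call $\omega$ *good* if $\omega_1+\omega_2\ge\eta n/20$. Since $\bar\omega_1+\bar\omega_2\ge3\eta n/20$, it is good with probability $1-O(e^{-cn})$. The same holds given $\tilde\rho$.

*Comparison of the two laws.* Suppose $U(\omega)$ is $a$-Lipschitz in $\ell_1$ and changes by at most $a_0$ under $\omega\to\omega+e_1-e_2$. We claim that
$$\big|\mathbb E[U\mid\rho]-\mathbb E[U\mid\tilde\rho]\big|\le C(a_0+\theta a).\tag{2.4}$$
Conditioning both laws on good $\omega$ costs $O(ane^{-cn})=O(\theta a)$. Let $y=(\omega_1+\omega_2,\omega_3,\omega_4,\omega_5)$. Given $y$, the two laws of $\omega_1$ are $\operatorname{Bin}(y_1,\frac12)$ conditioned on two consecutive residues $r,r-1$. By Lemma 2.2(d), the two conditional means of $U$ differ by $O(a_0)$.

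The ratio of the two laws of $y$ is proportional to $\pi_{r-1}/\pi_r$. By Lemma 2.2(c), it equals $1+O(\theta^2/k)$. By (2.3), $U$ has mean absolute deviation $O(a\sqrt n)$. Changing the law of $y$ thus costs $O(a\sqrt n\,\theta^2/k)=O(\theta a)$. This proves (2.4).

*Part (a).* Let $U(\omega)$ be the average of $u$ over the $m$-edge graphs with statistic $\omega$ and the prescribed residues in the other rows. Moving an edge $jv$ to $iv$, for a common out-neighbour $v$, is a swap inside a column. So we may take $a_0=\operatorname{Lip}_{\rm col}(u)$.

For two statistics $\omega,\omega'$, rows $i,j$ can be coupled to differ in $O(|\omega-\omega'|_1)$ edges. The other rows can be coupled to be nested, by the unperturbed case of Lemma 2.1(b). They then differ in $|t-t'|$ edges. So we may take $a=C\operatorname{Lip}(u)$, and (2.4) proves (a).

*Part (b).* Let $Q(s)$ count the ways to put $s$ edges in the other rows with their prescribed residues. Put $\Lambda(t)=Q(m+k-t)/Q(m-t)$. Then $L(\rho)$ and $L(\tilde\rho)$ are the same constant multiple of $\mathbb E[\Lambda(t)\mid\rho]$ and $\mathbb E[\Lambda(t)\mid\tilde\rho]$.

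For each $t\le2n$ in our residue class, choose $q=p+O(k/n)$ so that the other rows have expected total $m-t$. The following ratio is unaffected by this choice, so (2.2) gives
$$0\le\log\frac{\Lambda(t+k)}{\Lambda(t)}=\log\frac{Q(m-t)^2}{Q(m-t-k)\,Q(m-t+k)}\le\frac{Ck^2}{n^2}.$$
Hence $U=\Lambda/\min\Lambda$ lies in $[1,2]$ and satisfies the hypotheses of (2.4) with $a=C\lambda$ and $a_0=0$. It follows that $\|\log L\|\le C\theta\lambda$. Now (2.1) and $\mathbb EL=1$ give (b). □

### 2.4 Coupling inside the rows

**Proposition 2.4.** *There is $\xi=\xi(\eta)>0$ with the following property. Fix $\rho$, and let $\mu=\mathbb P(\cdot\mid\rho)$ and $\mu'=\mathbb P'(\cdot\mid\rho)$. Suppose a function $F$ on $m$-edge graphs satisfies $\mathbb E_\mu F=1$, $|F-1|\le\xi$, and*
$$|F(G)-F(\tilde G)|\le\xi\lambda/Z(G)\quad\text{for every swap }G\to\tilde G .$$
*Then $F\mu$ and $\mu'$ can be coupled so that $G\subset G'$.*

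We first couple the row counts, reserving an explicit amount of mass for each row. We then spend these reserves to correct the contents of the rows one at a time.

Consider a row of size $b$, and drop its index. For $0\le z\le b$ define
$$R^-(z)=\Big(\frac p{1-p}\Big)^k\frac{\binom b{z+k}}{\binom bz},\qquad R^+(z)=\Big(\frac{1-p}p\Big)^k\frac{\binom b{z-k}}{\binom bz},$$
$$w^-(z)=(1+|\tau(z)|)\min\{1,R^-(z)\},\qquad w^+(z)=(1+|\tau(z-k)|)\min\{1,R^+(z)\}.$$
Let $\operatorname{sp}(y)=\log(1+e^y)$.

**Claim 2.5.** *The functions $w^\pm$ are $O(k/n)$-Lipschitz. Moreover, for some constant $A\ge1$,*
$$\operatorname{sp}(-A\tau(z))\le Cw^-(z)\ \text{ if }z\le pb+\tfrac{\eta n}6,\qquad \operatorname{sp}(A\tau(z))\le Cw^+(z)\ \text{ if }z\ge pb-\tfrac{\eta n}6 .$$

*Proof.* We have
$$R^-(z)=\prod_{a=1}^k\frac{p\,(b-z-a+1)_+}{(1-p)(z+a)}.$$
For $z\le pb-k$, every factor is at least 1. For $z\ge pb-k-1$, every factor is $O(1/n)$-Lipschitz and at most $1-(z-pb)_+/n+O(k/n)$. Since $k-1\ge k/2$, in that range
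$$|R^-(z+1)-R^-(z)|\le C\frac kn e^{-|\tau(z)|/2}.$$
This proves the Lipschitz bound for $w^-$.

If $|z-pb|\le\eta n/6$, each factor is $\exp O((|z-pb|+k)/n)$. Thus $R^-(z)\ge\frac12e^{-A|\tau(z)|}$ for a suitable $A$. The inequality for $w^-$ follows from $\operatorname{sp}(y)\le\min\{e^y,1+|y|\}$. For $w^+$, pass to complements and use $\tau(z-k)=\tau(z)-\theta^2$. □

Call a function $g\ge0$ on the $z$-subsets of a row *flat* if $g(S)\le e^{k/n}g(\tilde S)$ for every swap. Nonnegative combinations of flat functions are flat. A bar will denote the average over the $z$-subsets.

**Claim 2.6.** *Suppose $\bar h=0$ and $h$ changes by at most $\eta k/(24n)$ under a swap. There are flat functions $g^\pm\le Ck$ such that*
$$h=(g^--\bar g^-)-(g^+-\bar g^+),\qquad\bar g^-\le Cw^-(z),\qquad\bar g^+\le Cw^+(z')$$
*for each $z'\in\{z,z+k\}$ with $z'\le b$.*

*Proof.* Put $t=A\tau(z)$, and note that $|h|\le\eta k/24$.

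If $|z-pb|\le\eta n/12$, take $g^-=\operatorname{sp}(h-t)$ and $g^+=\operatorname{sp}(t-h)$. Their difference is $h-t$. They are flat because $\log\operatorname{sp}$ is 1-Lipschitz. Exposing the elements of the subset one at a time, Azuma's bound gives $\overline{e^{\pm h}}\le e^{\theta^2/2}$. Hence
$$\bar g^\pm\le\operatorname{sp}(\pm t)\,\overline{e^{|h|}}\le4\operatorname{sp}(\pm t).$$
Apply Claim 2.5, using $\tau(z)\le\tau(z+k)$ when $z'=z+k$.

Otherwise $|t|\ge\eta k/12$. Take $g^-=(h-t)_+$ and $g^+=(t-h)_+$. One of these vanishes identically. The other is at least $\eta k/24$, so it is flat, and its mean is $|t|\le\operatorname{sp}(|t|)$. Claim 2.5 applies again. □

*Proof of Proposition 2.4.* We choose a small constant $\delta$, and then $\xi$ much smaller than $\delta$. The constants $C,c$ below depend on neither.

*Step 1: the counts.* Write $d=(d_1,\dots,d_n)$, and regard $Z$ as a function of $d$. We have
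$$\frac{\mu'(d+ke_j)}{\mu(d)}=KR_j^-(d_j),\qquad K^{-1}=L(\rho)\Big(\frac p{1-p}\Big)^k\frac{\binom N{m+k}}{\binom Nm}.$$
By Lemma 2.3(b), $K\in[\frac12,2]$. On the pair $(d,d')=(d,d+ke_j)$, reserve the mass $a_j^-(d)\mu(d)=a_j^+(d')\mu'(d')$, where
$$a_j^-(d)=\frac{\delta\,w_j^-(d_j)}{nZ(d)},\qquad a_j^+(d')=\frac{\delta\,w_j^+(d_j')}{KnZ(d'-ke_j)} .$$
Both vanish when the required partner does not exist.

The function $Z$ changes by at most $\lambda$ per unit change in one count. So the sums $a^\pm=\sum_ja_j^\pm$ are at most $C\delta$. By Claim 2.5, they change by at most $C\delta k\lambda$ when $k$ units move from one row to another. Under such a move, $F_0=\mathbb E_\mu[F\mid d]$ changes by at most $\xi k\lambda$.

The remaining measures on counts, $(F_0-a^-)\mu$ and $(1-a^+)\mu'$, have equal mass. Lift them to the Bernoulli representation described after Lemma 2.2. Their log-densities then change by at most $C(\delta+\xi)k\lambda$ under a swap. By Lemma 2.2(b), we may take $V=Cn^2/k^2$ in Lemma 2.1(a), so $\gamma=ck\lambda$ is admissible. For small $\delta$ and $\xi\le\delta$, Lemma 2.1(b) couples the remaining measures on pairs of the form $(d,d+ke_j)$.

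Turn each pair of count vectors into a uniform pair $G\subset G'$ with those counts. Let $\Pi_j$ be the measure obtained from the reserve of row $j$, and $B_0$ the measure obtained from the remainder. Then $B_0+\sum_j\Pi_j$ has marginals $F_0\mu$ and $\mu'$.

*Step 2: the contents.* Let $F_j=\mathbb E_\mu[F\mid d,\text{ rows }1,\dots,j]$. We construct nonnegative measures $B_j$ on pairs $G\subset G'$ with two properties:

- $B_j+\sum_{i>j}\Pi_i$ has marginals $F_j\mu$ and $\mu'$.
- For each $i>j$, $B_j$ is invariant under permuting the edges of row $i$ simultaneously in $G$ and $G'$.

Since $F_n=F$, the measure $B_n$ is the required coupling.

Suppose $B=B_{j-1}$ is given. From now on a bar denotes averaging over permutations of row $j$. Fix $d$ and the earlier rows. Then $F_j-F_{j-1}$ is a mean-zero function of row $j$ that changes by at most $\xi\lambda/Z(d)$ under a swap. Apply Claim 2.6 to $h=\eta nZ(F_j-F_{j-1})/(24\xi)$ and rescale. This gives
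$$F_j-F_{j-1}=(u^--\bar u^-)-(u^+-\bar u^+).$$
The functions $u^\pm$ are flat in row $j$, invariant under permutations of later rows, and satisfy
$$u^+\le\frac12,\qquad\bar u^-\le a_j^-,\qquad\bar u^+\le\frac{C\xi\,w_j^+(z')}{nZ(d)}\quad\text{for }z'\in\{d_j,d_j+k\},\ z'\le b_j.\tag{2.5}$$

Let $\beta\mu$ be the first marginal of $B$. Then $\beta=F_{j-1}-\sum_{i\ge j}a_i^-\ge\frac12$, and $\beta$ is invariant under permutations of rows $j,\dots,n$. Define
$$\tilde B(G,G')=B(G,G')\Big(1-\frac{u^+(G)-\bar u^+(G)}{\beta(G)}\Big)\ge0,\qquad v(G')=\sum_G\frac{B(G,G')}{\mu'(G')}\,\frac{u^+(G)}{\beta(G)} .$$
For a permutation $\sigma$ of row $j$, the invariance of $B$, $\beta$ and $\mu'$ gives
$$v(\sigma G')=\sum_G\frac{B(G,G')}{\mu'(G')}\,\frac{u^+(\sigma G)}{\beta(G)} .$$
Taking $\sigma$ to be a transposition shows that $v$ is flat in row $j$. Averaging over $\sigma$ shows that $\bar v$ is given by the formula for $v$ with $\bar u^+$ in place of $u^+$. Thus replacing $B$ by $\tilde B$ subtracts $(u^+-\bar u^+)\mu$ from the first marginal and $(v-\bar v)\mu'$ from the second.

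The second marginal of $B$ is at most $\mu'$. On its support, $d'_j\in\{d_j,d_j+k\}$ and $|Z(d)-Z(d')|\le k\lambda$. So (2.5) gives
$$\bar v\le\frac{C\xi\,w_j^+(d'_j)}{nZ(d')}\le a_j^+ .$$

It remains to replace $\Pi_j$ by a measure $\Gamma$ with marginals
$$(a_j^-+u^--\bar u^-)\,\mu\qquad\text{and}\qquad(a_j^++v-\bar v)\,\mu' .$$
Both densities are nonnegative and flat in row $j$. Fix the contents of all the other rows. The corrections average to zero, so both measures give these contents the same mass as $\Pi_j$ does. Whenever this mass is positive, Lemma 2.1(b), with equal weights, $\gamma=2/n$ and $\ell=k$, couples the two versions of row $j$ so that they are nested. This defines $\Gamma$.

The two marginals are invariant under permutations of later rows, so we may average $\Gamma$ over those permutations. Then $B_j=\tilde B+\Gamma$ has both required properties. □

### 2.5 Matching the residues

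*Proof of Theorem 1.3, part 1.* We look for a small function $\Phi$ on $m$-edge graphs with
$$\mathbb E[\Phi\mid\rho]=L(\rho)-1,\qquad\mathbb E[\Phi\mid\rho^*]=1-L^*(\rho^*).\tag{2.6}$$
We take it of the form
$$\Phi=\chi\cdot\big(\varphi(\rho)+\psi(\rho^*)\big),\qquad\chi=\frac1{Z+Z^*}.$$

For every swap, $|\chi(G)-\chi(\tilde G)|\le4\lambda\chi(G)\chi(\tilde G)$. Lemma 2.3(a) gives $\|\mathbb E[\chi\mid\rho]\|\le C\lambda$. Also $\mathbb E\chi\ge1/\mathbb E(Z+Z^*)\ge\frac13$. By (2.1), $\mathbb E[\chi\mid\rho]\ge\frac14$ everywhere.

Define
$$T\psi=\frac{\mathbb E[\chi\psi(\rho^*)\mid\rho]}{\mathbb E[\chi\mid\rho]},\qquad\alpha=\frac{L-1}{\mathbb E[\chi\mid\rho]},\qquad\alpha'=\frac{1-L^*}{\mathbb E[\chi\mid\rho^*]},$$
and define $T^*$ symmetrically. Lemma 2.3(b) gives $\|\alpha\|,\|\alpha'\|\le C\theta\lambda$.

We claim that $\|T\psi\|\le C\theta\|\psi\|$. Since $T$ fixes constants, we may assume $|\psi|\le nk\|\psi\|$. A swap inside a column does not change $\rho^*$, so
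$$\operatorname{Lip}_{\rm col}(\chi\psi)\le C\theta^2\|\psi\|,\qquad\operatorname{Lip}(\chi\psi)\le C\|\psi\| .$$
By Lemma 2.3(a), the numerator of $T\psi$ has seminorm at most $C\theta\|\psi\|$. The variation of the denominator contributes at most $C\lambda nk\|\psi\|=C\theta^2\|\psi\|$. This proves the claim, and the same bound holds for $T^*$.

The map $\varphi\mapsto\alpha-T(\alpha'-T^*\varphi)$ is therefore a contraction on functions modulo constants. Its fixed point gives $\varphi,\psi$ and a constant $a$ with
$$\psi=\alpha'-T^*\varphi,\qquad\varphi=\alpha-T\psi+a,\qquad\|\varphi\|,\|\psi\|\le C\theta\lambda .$$
The first equation is the second half of (2.6), so $\mathbb E\Phi=0$. The second equation says $\mathbb E[\Phi\mid\rho]=L-1+a\,\mathbb E[\chi\mid\rho]$. Taking expectations shows $a=0$, and (2.6) holds.

Since $\mathbb E\Phi=0$, the sum $\varphi+\psi$ is neither always positive nor always negative. By (2.1), $|\varphi+\psi|\le C\theta^3$. Consequently
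$$|\Phi|\le C\theta^3,\qquad|\Phi(G)-\Phi(\tilde G)|\le C\theta\lambda\,\chi(G)\quad\text{for every swap}.$$

For each fixed $\rho$, the function $F=(1+\Phi)/L(\rho)$ now satisfies the hypotheses of Proposition 2.4, provided $\theta$ is small. By (2.6), $\rho$ has the same law under $(1+\Phi)\mathbb P$ and $\mathbb P'$. So these two measures have a coupling in which $G\subset G'$ and $G'\setminus G$ lies in one row. In the same way, $(1-\Phi)\mathbb P$ and $\mathbb P'$ have a coupling in which $G\subset G'$ and $G'\setminus G$ lies in one column. The average of the two is a star coupling of $\mathbb P$ and $\mathbb P'$. □

## 3 The general case

*Proof of Theorem 1.3, part 2.* For the upper bound, compose star couplings that each add at most $\max\{1,\lfloor c\sqrt n\rfloor\}$ edges, and use $\delta_V\le n$.

For the lower bound, $W_1\ge1$ always holds, so we may assume $n$ is large. Put $p=m/N$ and $p_0=p-20/\sqrt n$. Let $\mathcal H$ be the family of graphs in which every vertex set $S$ spans at most $p_0\binom{|S|}2+n^{3/2}$ edges. The function $f(G)=\delta_V(G,\mathcal H)$ is 1-Lipschitz and takes values in $[0,n]$.

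Let $T_q\sim G(n,q)$ be independent of everything else, and define
$$\Psi_l(q)=\mathbb E_{G\sim\mathbb P_l}\,f(G\cap T_q),\qquad q_0=\frac{p_0N}{m+k}.$$

**Claim 3.1.** *For $m\le l\le m+k$ we have $\Psi_l(1)-\Psi_l(q_0)\ge n/4$.*

*Proof.* By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every $S$ spans at least $p\binom{|S|}2-n^{3/2}$ edges of $G\sim\mathbb P_l$. Such a graph cannot agree with a member of $\mathcal H$ on a set of at least $n/2$ vertices, since then $(p-p_0)\binom{|S|}2>2n^{3/2}$. Thus $\Psi_l(1)\ge(\frac12-o(1))n$.

Next, $q_0l/N\le p_0$. Apply Hoeffding's inequality once to $G$ and once to the thinning, each time with deviation $n^{3/2}/2$. This shows that $G\cap T_{q_0}\notin\mathcal H$ with probability at most $2\cdot2^ne^{-n}$. Hence $\Psi_l(q_0)=o(1)$. □

Put $g(j)=\mathbb E_{\mathbb P_j}f$. Then $\Psi_l(q)=\mathbb E\,g(\operatorname{Bin}(l,q))$. With $Y\sim\operatorname{Bin}(l-1,q)$,
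$$\Psi_l(q)-\Psi_{l-1}(q)=q\,\mathbb E[g(Y+1)-g(Y)]=\frac ql\,\Psi_l'(q).$$
Intersecting two graphs with the same $T_q$ does not increase their vertex distance. So $\Psi_{m+k}(q)-\Psi_m(q)\le W_1$ for every $q$. Integrating against $dq/q$ over $[q_0,1]$ gives
$$W_1\log\frac1{q_0}\ \ge\sum_{l=m+1}^{m+k}\frac{\Psi_l(1)-\Psi_l(q_0)}l\ \ge\ \frac k{2n}.$$
Since $\log(1/q_0)\le C(k/n^2+1/\sqrt n)$, we conclude that
$$W_1\ge \frac{c\,kn}{k+n^{3/2}}\ge\frac c2\min\{n,k/\sqrt n\}.$$

Finally, a coupling with $\delta_V\le1$ forces $k<n$ and $W_1\le1$, and hence $k\le C\sqrt n$. □
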